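# How many groups can a right-censored massive database be divided into?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ observations are divided at random into $K$ groups, the average of the group estimators matches the full-data estimator, in general, only if $K=o(n^{1/2})$. We determine how far this limit moves when the division is computed from the data, without knowledge of the loss function. Suppose that the observations have dimension $d$ and that the losses are $s$ times differentiable in the observation. If the data have a density bounded above and below on its support, a division valid for all these losses exists if and only if $K=o(n^{(d+4s)/(2d+4s)})$. For arbitrary designs and $s>d/2$, the exact condition is $K=o(n^{3/4})$. The divisions are computed in expected time $O(n\log n)$, and the results allow right-censoring with Kaplan–Meier weights. As a consequence, aggregated censored adaptive LASSO estimators, built from least squares or from slightly smoothed median, quantile and expectile losses, have the oracle properties of the unsmoothed full-data methods with up to $n^{1-\eta}$ groups, for any $\eta>0$.

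**Keywords**: massive data, right-censoring, balanced division, aggregated estimator, adaptive LASSO.

## 1 Introduction

The simplest way to fit a model on a very large database is to divide the $n$ observations into $K$ groups of size $N=n/K$, run the same program on every group and average the results. Ciuperca (2025) does this for the right-censored accelerated failure time model. That paper combines Kaplan–Meier weights, the adaptive LASSO of Zou (2006) and a vote on the variables, for the median, quantile, expectile and least squares (LS) losses. It also makes an unusual suggestion: the division should be chosen so that every group resembles the whole sample. Observations $k,K+k,2K+k,\dots$ are placed in group $k$, and the oracle properties are stated for all $K=o(n)$.

For i.i.d. observations, however, this rule is equivalent to a random division. Each group estimator then typically has a bias of order $1/N$, which averaging does not remove and which the proofs in that paper do not control. The resulting limit is $K=o(n^{1/2})$. It was studied for smooth losses by Zhang et al. (2013) and Rosenblatt and Nadler (2016). Volgushev et al. (2019, Corollary 3.3) prove that it is necessary for quantile regression.

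The known ways past this limit change the estimator. Zhang et al. (2013) reach $n^{2/3}$ groups by a bias correction, and Salehkaleybar et al. (2021) transmit gradients at several resolutions. Jordan et al. (2019), Chen et al. (2019) and, for censored data, Huang et al. (2026) return to the groups several times. Vakayil and Joseph (2022, Section 5) suggest that statistically similar groups should improve divide-and-conquer inference, and leave the question open. To our knowledge, it was not known how many groups a good division allows.

We answer this question for plain averaging. Let $d$ be the dimension of an observation, let $s$ be the smoothness of the losses, and put
$$\gamma=\frac{d+4s}{2d+4s}.$$
We obtain the following necessary and sufficient conditions, except for a factor $(\log n)^{1/2}$ in the second line when $2s=d$.

| Division | Distribution of the data | Condition on $K$ |
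|---|---|---|
| independent of the data (known limit) | worst case | $o(n^{1/2})$ |
| best possible | worst case | $o(n^{\min(\gamma,\,3/4)})$ |
| best possible | any law with a regular density | $o(n^{\gamma})$ |

Note that $\gamma>1/2$, and that $\gamma\to1$ as $s\to\infty$. A single division serves every loss and every submodel.

The construction for the second line uses classical tools: rounding by linear dependence (Beck and Fiala, 1981; Deville and Tillé, 2004), its spatially local form (Grafström and Tillé, 2013) and recursive splitting (Bárány and Doerr, 2006; Dwivedi and Mackey, 2024). These tools leave an error of order $1/N$ in each group, and therefore stop at $n^{3/4}$.

For the third line, the groups must be integration rules with the optimal mean squared error $N^{-1-2s/d}$ of Bakhvalov (1959). Such rules are classically obtained by integrating local polynomials exactly, with a free choice of nodes or weights (Haber, 1969). Here the nodes are imposed, the weights are equal and every observation must be used once. Our main tool, Lemma 2, cuts a random sample into packets of *bounded* size whose moments agree up to a negative power of the sample size. Its proof uses the differencing idea of Karmarkar and Karp (1982), which Turner et al. (2020) extended to the division of vectors into two sets.

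Section 2 gives the model and the assumptions. Section 3 constructs the two divisions. Section 4 states the results on the estimators, and Section 5 contains all the proofs.

## 2 Model and assumptions

We write $Qf=\int f\,dQ$ for a measure $Q$. The norm $\|f\|_{C^s}$ is the largest of the supremum norms of $f$ and its partial derivatives of order at most $s$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $K$. The integers $p,s\ge1$ are fixed, $d=p+1$, and $K$ divides $n$.

The failure times $T_i$ follow the model
$$T_i^*=\log T_i=\mathbf X_i^\top\boldsymbol\beta^0+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\mathbf X_i\in\mathbb R^p$ and the intercept is absorbed in $\varepsilon_i$. Let $\mathcal A=\{j:\beta_j^0\ne0\}$. With censoring times $\mathcal C_i\in(0,\infty]$, we observe
$$Y_i=\min(T_i,\mathcal C_i),\qquad \delta_i=\mathbb 1_{T_i\le \mathcal C_i},\qquad Z_i=(\mathbf X_i,\log Y_i).$$
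Let $G(t)=\mathbb P[\mathcal C>t]$ and $\bar Y(t)=\#\{i:Y_i\ge t\}$. As in Ciuperca (2025), the Kaplan–Meier estimator
$$\widehat G_n(t)=\prod_{i:\,Y_i\le t,\ \delta_i=0}\bigl(1-1/\bar Y(Y_i)\bigr)$$
is computed once, on all the observations. For $z=(\mathbf x,y)$, put $\omega(z)=1/G(e^y)$ and $\widehat\omega(z)=1/\widehat G_n(e^y)$.

**(A1)** The triples $(\mathbf X_i,\varepsilon_i,\mathcal C_i)$ are i.i.d., their three components are independent, and $\varepsilon$ has a continuous distribution function.

**(A2)** The vector $(\mathbf X,T^*)$ belongs to a known box $\mathcal Z=[0,1]^p\times[-B,B]$.

**(A3)** The function $G$ is continuous, $G(e^B)>0$, and $\omega$ is of class $C^s$ on $\mathcal Z$.

These assumptions allow discrete explanatory variables. The next one is used only where it is mentioned.

**(A4)** The vector $\mathbf X$ has a density with support $[0,1]^p$, and $\varepsilon$ has a density whose support is an interval $[a_-,a_+]$. For a known $\Lambda$, both densities lie between $1/\Lambda$ and $\Lambda$ on their supports, and $G(e^B)\ge1/\Lambda$.

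Let $P$ be the law of $(\mathbf X,T^*)$, let $\pi=\mathbb P[\delta=1]$, and let $Q$ be the law of $Z$ given $\delta=1$. Then $Pf=\pi Q(\omega f)$. We estimate this quantity by
$$P_nf=\frac1n\sum_{i=1}^n\delta_i\,\widehat\omega(Z_i)f(Z_i).$$

A *division* is a rule, possibly randomized, which computes from the observations a partition $\mathcal U_1,\dots,\mathcal U_K$ of $\{1,\dots,n\}$ into groups of size $N$.

## 3 Division of the observations

Both constructions start in the same way. Write the number of uncensored observations as $n_u=KN_u+K''$, with $0\le K''<K$. The first $(K-K'')N_u$ of them will be shared equally among $K-K''$ groups. The other $K''(N_u+1)$ will be shared equally among the remaining groups. The censored observations have weight zero and fill the vacant places.

Given the $\delta_i$, each of these two subsamples is i.i.d. with law $Q$. It therefore remains to cut a sample of $K'N'$ points into $K'$ sets of $N'$ points.

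Let $\varphi(z)\in\mathbb R^m$ be the vector of all monomials of degree $1,\dots,s$ in $z\in\mathbb R^d$. We write $\bar f(S)$ for the mean of $f$ on a set $S$ of points, and $\bar f$ for its mean on the whole set that is being cut.

### 3.1 First division: arbitrary design

To extract $\lambda\nu$ points from $\nu$ points $z_1,\dots,z_\nu$ of a box, start from the weights $w_i=\lambda$. A *step* uses $m+2$ points whose weights are not integers. Choose a non-zero vector $u$, supported on these points, such that $\sum u_i=0$ and $\sum u_i\varphi(z_i)=0$. The line $w+\mathbb Ru$ leaves $[0,1]^\nu$ at two points. Move $w$ to one of them, with probabilities that make the expected displacement zero. At least one more weight becomes an integer.

Let $j_0=\lceil d^{-1}\log_2\nu\rceil$. For $j=j_0,\dots,0$, perform steps inside each of the $2^{jd}$ dyadic sub-boxes of level $j$ for as long as possible. At most $m+1$ non-integer weights remain, and their sum is an integer. Finish with moves of the same kind on two weights at a time, with $u=(1,-1)$. The points of weight $1$ are extracted.

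To cut $qR$ points into $q\ge2$ sets of size $R$, use $\lambda=\lfloor q/2\rfloor/q$ and repeat on both parts. The *first division* is this procedure with $q=K'$ and $R=N'$. Put
$$v^{(1)}_N=\begin{cases}N^{-1-2s/d}&\text{if }2s<d,\\ N^{-2}\log(2N)&\text{if }2s=d,\\ N^{-2}&\text{if }2s>d.\end{cases}$$

**Lemma 1.** *The procedure takes time $O(qR\log 2q)$. Each of the $q$ resulting sets $S$ satisfies:*

*(i) $R\,|\bar\varphi(S)-\bar\varphi|_\infty\le3(m+1)\max_i|\varphi(z_i)|_\infty$;*

*(ii) $\mathbb E\exp\{t(\bar f(S)-\bar f)\}\le\exp(Cv^{(1)}_Rt^2)$ for all real $t$ and all $f$ with $\|f\|_{C^s}\le1$.*

### 3.2 Second division: design with a density

For arbitrary points, the order $1/R$ in Lemma 1(i) cannot be improved. Random points with a density behave very differently. Let $\mathcal P_a$ be the set of laws on $[-1,1]^d$ that dominate $a$ times the Lebesgue measure on some ball of radius $a$.

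**Lemma 2.** *There are constants $R_0$ and $C$, depending only on $(d,s,a)$, with the following property. Let $R_0\le R\le2R_0$ and $q\ge1$. Consider $qR$ points of $[-1,1]^d$, of which the last is fixed and the others are i.i.d. with a law in $\mathcal P_a$. A randomized algorithm, with expected time $O(q\log2q)$, cuts them into packets $S_1,\dots,S_q$ of size $R$ such that*
$$\mathbb E\,\frac1q\sum_{k=1}^q|\bar\varphi(S_k)-\bar\varphi|_\infty^2\le Cq^{-4/5}.$$

The *second division* uses two constants $a$ and $C_1$. They depend only on $(d,B,\Lambda)$ and are determined in the proof of Proposition 1. If $K'<n^{1/5}$ or $N'<R_0$, share the points according to their indices. Otherwise proceed as follows.

1. Let $h=1/\lfloor(N'/R_0)^{1/d}\rfloor$. Cut $[0,1]^p$ into cubes of side $h$, numbered so that consecutive cubes share a face. The part of $\mathcal Z$ above a cube is called a column.
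2. Sort the points by column. Inside a column, sort by increasing $y$ if its number is odd and by decreasing $y$ if it is even.
3. Write $N'=\sum_lR_l$ with integers $R_l\in[R_0,2R_0]$. Cut the sorted list into consecutive *runs* of $R_lK'$ points. Let $z^l$ be the last point of run $l$.
4. List the points of run $l$ by their original indices, with $z^l$ at the end. Transform them by $z\mapsto(z-z^l)/(C_1h)$, and cut them into $K'$ packets by Lemma 2. If they do not all fall in $[-1,1]^d$, cut them arbitrarily.
5. Give each group one packet from every run, using independent uniform permutations.

Both divisions take expected time $O(n\log n)$, arithmetic operations being counted at unit cost. From now on, $v_N=v_N^{(1)}$ for the first division, and $v_N=N^{-1-2s/d}$ for the second. Let $Q_k$ be the empirical law of the uncensored observations in $\mathcal U_k$.

**Proposition 1.** *Assume (A1)–(A3) and $K=o(n)$, and also (A4) for the second division. Condition on values of the $\delta_i$ such that $n_u\ge\pi n/2$. For large $n$ and every non-random $f$ with $\|f\|_{C^s}\le1$, we can write $Q_kf-Qf=\xi_k+\zeta_k$, where*
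$$\mathbb Ee^{t\xi_k}\le e^{Cv_Nt^2}\quad\text{for all }k\text{ and }t,\qquad \frac1K\sum_{k=1}^K\mathbb E\zeta_k^2\le Cn^{-4/5}.$$
*For the second division, $\xi_k=0$ if $f$ is a polynomial of degree less than $s$.*

## 4 Estimators

### 4.1 Smooth losses

For a loss $\ell(z,\boldsymbol\theta)$ and a compact convex set $\Theta\subset\mathbb R^r$, define
$$\widetilde{\boldsymbol\theta}_n=\arg\min_\Theta P_n\ell(\cdot,\boldsymbol\theta),\qquad \widetilde{\boldsymbol\theta}^{(k)}=\arg\min_\Theta\sum_{i\in\mathcal U_k}\delta_i\widehat\omega(Z_i)\ell(Z_i,\boldsymbol\theta),\qquad \bar{\boldsymbol\theta}_n=\frac1K\sum_{k=1}^K\widetilde{\boldsymbol\theta}^{(k)}.$$
When a minimizer is not unique, we take the one of smallest norm.

The loss may depend on $n$, so that the results are uniform in the loss. A sequence of losses is *$s$-regular* if the following conditions hold with $r$, $L\ge1$ and $\kappa\in(0,1)$ independent of $n$. Here $\nabla$ acts on $\boldsymbol\theta$.

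- The function $\ell(z,\cdot)$ is convex and has an $L$-Lipschitz Hessian. The diameter of $\Theta$ is at most $1/\kappa$.
- The set $\Theta$ contains a ball of radius $\kappa$ whose centre $\boldsymbol\theta^0$ satisfies $P\nabla\ell(\cdot,\boldsymbol\theta^0)=0$ and $P\nabla^2\ell(\cdot,\boldsymbol\theta^0)\succeq\kappa\mathbf I$.
- The entries of $\nabla\ell(\cdot,\boldsymbol\theta^0)$ and $\nabla^2\ell(\cdot,\boldsymbol\theta^0)$ have $C^s$ norm at most $L$ on $\mathcal Z$.

A division is *$s$-valid* if $\bar{\boldsymbol\theta}_n-\widetilde{\boldsymbol\theta}_n=o_{\mathbb P}(n^{-1/2})$ for every $s$-regular sequence.

**Theorem 1.** *Assume (A1)–(A3) and $K=o(n)$, and also (A4) for the second division. For every $s$-regular sequence of losses,*
$$\bar{\boldsymbol\theta}_n-\widetilde{\boldsymbol\theta}_n=O_{\mathbb P}\bigl(v_N+n^{-4/5}+n^{-1/2}N^{-1}\bigr).$$
*In particular:*

*(i) the first division is $s$-valid if $2s\ne d$ and $K=o(n^{\min(\gamma,3/4)})$, or if $2s=d$ and $K=o(n^{3/4}/\sqrt{\log n})$;*

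*(ii) the second division is $s$-valid if $K=o(n^\gamma)$.*

### 4.2 Optimality of the number of groups

The next theorem applies even to divisions that know the law of the data and have unlimited computing time.

**Theorem 2.** *(i) For every law satisfying (A1)–(A4), an $s$-valid division can exist only if $K=o(n^\gamma)$.*

*(ii) If $K$ is not $o(n^{3/4})$, there is a law satisfying (A1)–(A3), with a binary explanatory variable, under which no division is $s$-valid for any $s$.*

### 4.3 Median, quantile, expectile and least squares methods

Let $\boldsymbol\theta=(\alpha_1,\dots,\alpha_J,\boldsymbol\beta)$ and
$$\ell(z,\boldsymbol\theta)=\sum_{j=1}^J\rho_{\tau_j}(y-\alpha_j-\mathbf x^\top\boldsymbol\beta),\qquad \tau_j\in(0,1).$$
The choice $\rho_\tau(u)=u(\tau-\mathbb 1_{u<0})$ gives the median, quantile and composite quantile methods. The choice $\rho_\tau(u)=|\tau-\mathbb 1_{u<0}|u^2$ gives the expectile method, and the LS method when $\tau=1/2$. Let $\alpha_j^0$ minimize $\alpha\mapsto\mathbb E\rho_{\tau_j}(\varepsilon-\alpha)$.

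**(A5)** The matrix $\mathbb V\mathrm{ar}[\mathbf X]$ is positive definite, and $\boldsymbol\theta^0=(\boldsymbol\alpha^0,\boldsymbol\beta^0)$ is interior to a known compact box $\Theta$. For the quantile methods, $\varepsilon$ has a continuous positive density near each $\alpha_j^0$.

Our benchmark is the oracle estimator $\widehat{\boldsymbol\beta}^{\,or}_n$. It is obtained by minimizing $P_n\ell$ on $\Theta$ under the constraint $\boldsymbol\beta_{\mathcal A^c}=0$. It thus uses all the data, the exact loss and the true set $\mathcal A$.

On the groups we smooth the loss by convolution, as in Fernandes et al. (2021). Let $\ell_n$ be obtained from $\ell$ by replacing $\rho_\tau(u)$ with $\int\rho_\tau(u+t/\log n)\mathcal K(t)\,dt$, where $\mathcal K$ is an even $C^\infty$ density supported on $[-1,1]$. For the LS method this only adds a constant.

Let $\widetilde{\boldsymbol\theta}^{(k)}$ be the group estimator for $\ell_n$, let $\lambda_n=n^{1/2}/\log n$, and put
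$$\widehat{\boldsymbol\theta}^{(k)}=\arg\min_\Theta\Big\{\sum_{i\in\mathcal U_k}\delta_i\widehat\omega(Z_i)\ell_n(Z_i,\boldsymbol\theta)+\frac{\lambda_n}K\sum_{j=1}^p\frac{|\beta_j|}{|\widetilde\beta_j^{(k)}|}\Big\}.$$
A zero denominator forces $\beta_j=0$. We aggregate by voting and averaging, as in Chen and Xie (2014) and Ciuperca (2025), with the threshold $K/2$:
$$\check{\mathcal A}_n=\Big\{j:\sum_{k=1}^K\mathbb 1_{\widehat\beta_j^{(k)}\ne0}>\frac K2\Big\},\qquad \check\beta_{n,j}=\mathbb 1_{j\in\check{\mathcal A}_n}\,\frac1K\sum_{k=1}^K\widehat\beta_j^{(k)}.$$

**Theorem 3.** *Assume (A1)–(A3) and (A5), and fix $\eta>0$. Suppose that one of the following holds:*

*(a) the first division is used, $s>d/2$ and $K\le n^{3/4-\eta}$;*

*(b) (A4) holds, the second division is used, $s\ge d/(4\eta)$ and $K\le n^{1-\eta}$;*

*(c) (A4) holds, the second division is used with $s=3$, the method is LS, there is no censoring, and $K=o(n)$.*

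*Then:*

*(i) $\mathbb P[\check{\mathcal A}_n=\mathcal A]\to1$;*

*(ii) $n^{1/2}(\check{\boldsymbol\beta}_n-\widehat{\boldsymbol\beta}^{\,or}_n)\to0$ in probability.*

The aggregated estimator therefore has the same limit law as the oracle. By relation (6) below, this is the limit law of a Kaplan–Meier integral of a bounded function, which is normal (Stute, 1996).

These results have three limitations. The constants grow quickly with $d$ and $s$, especially in Lemma 2, and we make no claim about finite-sample performance. We do not treat averages of unsmoothed quantile or expectile fits. Finally, Theorem 2 concerns divisions that serve all $s$-regular losses, so a division tailored to one loss may do better, as case (c) also illustrates.

## 5 Proofs

### 5.1 Proofs for the divisions

**Proof of Lemma 1.** A split of $\nu$ points visits $O(\nu)$ boxes and makes at most $\nu$ moves. Each part receives between $1/3$ and $2/3$ of the points. This gives the running time.

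*(i)* The sum $\sum w_i\varphi(z_i)$ changes only when the last $m+1$ weights are rounded. Hence the norm of $\sum(\varphi(z_i)-\bar\varphi)$ over a part is at most $2/3$ of its norm over the parent set, plus $(m+1)\max_i|\varphi(z_i)|_\infty$. The claim follows by induction.

*(ii)* During a split, $\sum w_if(z_i)$ is a martingale. A step preserves the weighted sums of polynomials of degree at most $s$. By Taylor's formula, a step at level $j$ therefore changes the martingale by at most $C2^{-js}$.

There are at most $\nu\le2^{j_0d}$ steps at level $j_0$, and at most $(m+1)2^{(j+1)d}$ at a level $j<j_0$. There are also at most $m$ final moves, each of bounded size. By Hoeffding's lemma, the total change is sub-Gaussian with variance factor
$$C\sum_{j=0}^{j_0}2^{j(d-2s)}\le C\nu^2v^{(1)}_\nu.$$
Along the branch leading to $S$, the successive means of $f$ thus have conditionally sub-Gaussian increments, with variance factors $Cv^{(1)}_\nu$. The sizes $\nu$ on this branch are at least $R$, and consecutive sizes differ by a factor of at least $3/2$. The variance factors therefore sum to at most $Cv_R^{(1)}$. ■

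**Proof of Lemma 2.** In this proof $|\cdot|$ is the maximum norm, and the constants depend only on $(d,s,a)$. We may assume that $q$ is large. Put
$$\mu=\mathbb E\varphi(z_1),\qquad b=\lfloor q^{1/(10m)}\rfloor,\qquad \sigma_j=2(m+2)\,b^{-j}.$$
Each packet will consist of a core, given by Lemma 1, and a bounded number of points that cancel the error of the core, one base-$b$ digit at a time.

*Step 1: a lower bound on a density.* We show that there are $r_0$ and $c$ such that the law of $\sum_{i\le r_0}(\varphi(z_i)-\mu)$ dominates $c$ times the Lebesgue measure on $\{|x|\le4\sigma_0+1\}$.

As $z$ ranges over the open ball of radius $a$ centred at $0$, the first partial derivatives of $\varphi$ span $\mathbb R^m$. Otherwise a non-zero polynomial without constant term would be constant on this ball. Hence the map $(z_1,\dots,z_m)\mapsto\sum\varphi(z_i)$ is a submersion at some $m$-tuple of points of the ball. The image of the Lebesgue measure under this map then dominates a multiple of the Lebesgue measure on some cube.

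A translation of $z$ by a vector of $[-1,1]^d$ acts on $\varphi$ by an affine map, which is uniformly bounded together with its inverse. So there are $\alpha,\varrho>0$ such that, for every law in $\mathcal P_a$, the law of $\sum_{i\le m}(\varphi(z_i)-\mu)$ dominates $\alpha$ times the uniform law on some cube of half-side $\varrho$.

This sum therefore has the law of $W+IV$. Here $I$ is Bernoulli($\alpha$), $V$ is uniform on $[-\varrho,\varrho]^m$ and independent of $(W,I)$, $|W|\le2m$ and $\mathbb EW=0$. Take $r$ independent copies, where $r$ is so large that $\alpha\varrho r/8\ge4\sigma_0+1$ and, by Chebyshev's inequality,
$$\mathbb P\Big[\sum I_i\ge\alpha r/2,\ \Big|\sum W_i\Big|\le\alpha\varrho r/8\Big]\ge\frac12.$$
For $\alpha r/2\le j\le r$, the density of a sum of $j$ copies of $V$ is bounded below on $\{|x|\le\alpha\varrho r/4\}$. This proves the claim, with $r_0=mr$.

*Step 2: a stock of corrections.* Fix a vector $\tilde\mu$ with $r_0|\tilde\mu-\mu|\le1$, and consider $M\ge q^{1/5}$ i.i.d. points. For a set $S$ of points, put $\Delta(S)=\sum_{z\in S}(\varphi(z)-\tilde\mu)$. For $0\le j<10m$, the *bins* of level $j$ are the cubes
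$$\sigma_{j+1}\bigl(u+[-\tfrac12,\tfrac12)^m\bigr),\qquad u\in\mathbb Z^m,\quad |u|\le3b.$$
They are contained in $\sigma_j[-4,4]^m$. A *tuple* of level $j$ is a set $S$ of $2^jr_0$ points. It lies in a bin if $\Delta(S)$ does. We construct disjoint tuples such that, for a constant $c_*>0$ and with probability at least $1-Cq\exp(-cq^{1/10})$,
$$\text{every bin of every level contains at least }c_*Mb^{-m}\text{ tuples.}\tag{1}$$

Level $0$ consists of $n_0=\lfloor M/r_0\rfloor$ consecutive sets of $r_0$ points. Suppose that level $j$ consists of the first $n_j$ terms of an i.i.d. sequence of tuples, and that the law of $\Delta/\sigma_j$ dominates $c_j$ times the Lebesgue measure on $[-4,4]^m$. Step 1 gives this for $j=0$.

Repeat the following operation $n_{j+1}=\lfloor c_jn_j/16\rfloor$ times. Draw independent uniform integer vectors $u$ and $u'$ with $|u|\le b$ and $|u'|\le4$. Remove the first available tuple from bin $u$, and then from bin $u'-u$. Join the two into a tuple of level $j+1$.

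For the analysis, let the sequence at level $j$ be infinite. The successive tuples in the different bins then form independent i.i.d. sequences, so the new tuples are i.i.d. The actual construction agrees with this one as long as no bin is exhausted.

Call a bin *light* if its probability is at most $4b^{-m}$. At most $b^m/4$ bins are not light. So, given $u'$, both chosen bins are light with probability at least $1/2$. In a light bin, the conditional law of $\Delta$ dominates $c_j/4$ times the uniform law.

It follows that the law of $\Delta/\sigma_{j+1}$ for a new tuple dominates $c_j^2/32$ times the law of $u'+V_1+V_2$, where $V_1,V_2$ are independent and uniform on $[-\frac12,\frac12]^m$. This last law has density $9^{-m}$ on $[-4,4]^m$. The induction continues with $c_{j+1}=9^{-m}c_j^2/32$.

The number of levels is bounded, so $n_j\ge cM$ and $n_jb^{-m}\ge cq^{1/10}$. In expectation, a bin of level $j$ receives at least $c_jn_jb^{-m}$ tuples and loses at most $c_jn_jb^{-m}/8$. By Chernoff's inequality, with the stated probability every bin receives at least $c_jn_jb^{-m}/2$ tuples and loses at most $c_jn_jb^{-m}/4$. This proves (1).

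*Step 3: using the stock.* Let $r_1=2r_0(2^{10m}-1)$ and assume (1). Consider any list of at most $c_*M/16$ vectors $e$ with $|e|\le2\sigma_0$. We claim that they can be assigned disjoint sets $S$ of $r_1$ points such that
$$|e+\Delta(S)|\le2\sigma_{10m}\le C/q.\tag{2}$$

Suppose that the current error satisfies $|e|\le2\sigma_j$. Let $u'$ be an integer vector nearest to $-e/\sigma_{j+1}$, so that $|u'|\le2b$. Choose $u$ with $|u|\le b$ such that the bins $u$ and $u'-u$ of level $j$ each still contain at least two tuples. Adding one tuple from each reduces the error to at most $\frac32\sigma_{j+1}$. Doing this for $j=0,\dots,10m-1$ uses $r_1$ points and gives (2).

A suitable $u$ always exists. At most $c_*M/8$ tuples are taken from each level, and a bin with fewer than two tuples has lost at least $c_*Mb^{-m}/2$. So there are at most $b^m/4$ such bins, and at least half of the values of $u$ are suitable. Random trials find one in bounded expected time. The vectors $e$ are allowed to depend on the stock.

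*Step 4: using all the points.* Put $R_0=r_1+\max(6r_1,\lceil48/c_*\rceil)$ and $r_2=R-r_1$. Cut the list into consecutive *layers* of sizes $M_j=\lfloor qR/2^j\rfloor$, $j=1,\dots,j_1$, where $j_1$ is the last index with $M_j\ge q^{1/5}$. Then $M_j\le3M_{j+1}$. The set $F_j$ of points following layer $j$ has between $M_j$ and $M_j+j+1$ elements. The fixed point belongs to $F_{j_1}$.

Let $\tilde\mu$ be the mean of $\varphi$ on the first layer. Conditionally on this layer, build a stock in each of the other layers. By Step 2 and Hoeffding's inequality, the following two properties hold outside an event of probability $O(1/q)$.

- All the stocks satisfy (1).
- The vectors $\tilde\mu$, $\bar\varphi$ and $\bar\varphi(F_j)$, $j\le j_1$, are within $q^{-1/20}$ of $\mu$.

For $j=1,\dots,j_1-1$, take the points of layer $j$ that are not yet in a packet. Put aside fewer than $r_2$ of them, so that the size of the remaining set $E_j$ is a multiple of $r_2$. Cut $E_j$ into cores of size $r_2$ by Lemma 1. To a core $S'$, attach the vector
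$$e=r_2\bigl(\bar\varphi(S')-\bar\varphi(E_j)\bigr)+r_2\bigl(\bar\varphi(E_j)-\bar\varphi\bigr)+r_1(\tilde\mu-\bar\varphi).$$
Complete the core by the set $S$ that Step 3 provides from layer $j+1$. The sum of $\varphi-\bar\varphi$ over the packet $S'\cup S$ is exactly $e+\Delta(S)$, which is $O(1/q)$ by (2).

We check by induction on $j$ that Step 3 applies. The number of cores is at most $3M_{j+1}/r_2\le c_*M_{j+1}/16$. They use at most $3r_1M_{j+1}/r_2\le M_{j+1}/2$ points of the next layer. Hence every $E_j$ has at least $M_j/3$ points.

The sum of $\varphi-\bar\varphi$ over all the points is zero. At stage $j$, the finished packets contribute $O(1)$ to this sum, the points put aside contribute $O(\log q)$, and $F_j$ contributes $O(q^{-1/20}M_j)$. The other points form $E_j$, so $|\bar\varphi(E_j)-\bar\varphi|=O(q^{-1/20})$. Lemma 1(i) now gives, for large $q$,
$$|e|\le3(m+1)+1+1\le2\sigma_0.$$

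At the end, $O(q^{1/5})$ points remain. Their number is a multiple of $R$, and we cut them arbitrarily. The corresponding packets contribute $O(q^{-4/5})$ to the mean squared error. If (1) or a bound $|e|\le2\sigma_0$ fails, the algorithm returns any partition, and this event contributes $O(1/q)$. Layer $j$ costs expected time $O(M_j\log M_j)$. ■

**Proof of Proposition 1.** Consider one of the two subsamples, with empirical law $Q'$. We have $N'\ge cN\to\infty$ and
$$K'\,\mathbb E(Q'f-Qf)^2\le1/N'.$$
It suffices to show that the sum of $\mathbb E\zeta_k^2$ over its $K'$ groups is at most $Cn^{1/5}/N'$.

For the first division, take $\xi_k=Q_kf-Q'f$ and apply Lemma 1(ii). For the second division with $K'<n^{1/5}$, take $\xi_k=0$ and use $\mathbb E(Q_kf-Qf)^2\le1/N'$.

Now let $K'\ge n^{1/5}$. By (A4), $Q$ has a density between $\Lambda^{-3}$ and $\Lambda^3$ on the convex set
$$D=\{(\mathbf x,y):\mathbf x\in[0,1]^p,\ a_-\le y-\mathbf x^\top\boldsymbol\beta^0\le a_+\}.$$
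By (A2), $\|\boldsymbol\beta^0\|_1\le2B$. Let $I_l$ be the part of $D$ that comes after $z^{l-1}$ and not after $z^l$ in the sorting order, with no lower restriction for $l=1$. Given all the $z^l$, the other points of run $l$ are i.i.d. with law $Q(\cdot\mid I_l)$.

The mass $Q(I_l)$ is a sum of $R_lK'$ spacings of a uniform sample of size $K'N'$. By Chernoff's inequality, it is within a factor $2$ of $R_l/N'$ with probability at least $1-2e^{-cK'}$. Since $R_0/N'\le h^d\le2^dR_0/N'$, the event
$$\mathcal E=\{2^{-d-1}h^d\le Q(I_l)\le4h^d\ \text{ for all }l\}$$
has probability at least $1-2n\exp(-cn^{1/5})$.

We describe $I_l$ on $\mathcal E$. A column has mass at least $\Lambda^{-2}h^p$, which exceeds $4h^d$ for large $n$. So $I_l$ meets at most two columns, and they are consecutive. In a column, the horizontal section of $D$ is the whole cube of side $h$, except within $2Bh$ of the bottom and of the top of $D$. The part of $I_l$ in a column therefore has height at most $(4\Lambda^3+4B)h$. If there are two parts, then both reach the top of $D$ or both reach its bottom, because the sorting direction alternates. Hence $\operatorname{diam}I_l\le C_1h$, with $C_1=C_1(d,B,\Lambda)$.

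Each part is convex, and one of them has volume at least $2^{-d-2}\Lambda^{-3}h^d$. A convex set with this volume and diameter at most $C_1h$ contains a ball of radius $ch$. So the transformed law of the run belongs to $\mathcal P_a$, with $a=a(d,B,\Lambda)$. In particular, $a$ does not depend on $R_0$, and Lemma 2 applies.

On run $l$, write $f$ as its Taylor polynomial of degree $s-1$ at $z^l$, plus a remainder bounded by $Ch^s$. In the transformed variable, this polynomial has bounded coefficients. If $S_{kl}$ is the packet of run $l$ given to group $k$, then
$$Q_kf-Q'f=\sum_l\frac{R_l}{N'}\bigl(\bar f(S_{kl})-\bar f(\text{run }l)\bigr).$$
Given the packets, the terms of this sum are independent and centred. The same is true separately for the polynomials and for the remainders.

Let $\xi_k$ be the contribution of the remainders on $\mathcal E$, and let $\xi_k=0$ outside $\mathcal E$. By Hoeffding's lemma, $\xi_k$ is sub-Gaussian with variance factor $Ch^{2s}/N'\le Cv_N$. By Lemma 2, the contribution of the polynomials on $\mathcal E$ has second moment at most $CK'^{-4/5}/N'$. Thus
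$$\sum_k\mathbb E\zeta_k^2\le C\bigl(K'^{1/5}/N'+1/N'+K'\,\mathbb P[\mathcal E^c]\bigr)\le Cn^{1/5}/N'.$$
If $f$ is a polynomial of degree less than $s$, the remainders vanish. ■

### 5.2 Two auxiliary lemmas

**Lemma 3.** *Under (A1)–(A3), we have $\max_i\delta_i\widehat\omega(Z_i)=O_{\mathbb P}(1)$ and*
$$\frac1n\sum_i\delta_i(\widehat\omega-\omega)^2(Z_i)=O_{\mathbb P}(n^{-4/5}).$$
*For non-random functions $f_n$, both $n^{-1}\sum_i\delta_i|(\widehat\omega-\omega)f_n|(Z_i)$ and $P_nf_n-Pf_n$ are $O_{\mathbb P}(n^{-1/2}\|f_n\|_{L^4(P)})$.*

**Proof.** Let $N^{\mathcal C}(t)$ count the censored observations up to time $t$, and put $\Lambda_{\mathcal C}=-\log G$. The process $M^{\mathcal C}=N^{\mathcal C}-\int\bar Y\,d\Lambda_{\mathcal C}$ is a martingale with predictable variation $\int\bar Y\,d\Lambda_{\mathcal C}$.

At every censoring time that precedes an uncensored observation, $\bar Y\ge2$. So $\log\widehat\omega(Z_i)\le2\int dN^{\mathcal C}/\bar Y$ when $\delta_i=1$. The right side has expectation at most $2\Lambda_{\mathcal C}(e^B)$, which proves the first claim.

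For $t\le\max_iY_i$, the product-limit identity (Fleming and Harrington, 1991, Section 3.2) states that
$$\frac{\widehat G_n(t)}{G(t)}-1=-\int_0^t\frac{\widehat G_n(u-)}{G(u)}\,\frac{\mathbb 1_{\bar Y(u)>0}}{\bar Y(u)}\,dM^{\mathcal C}(u).$$
Put $S(t)=\mathbb P[Y\ge t]$. As $\bar Y(u)$ is binomial, $\mathbb E[\mathbb 1_{\bar Y(u)>0}/\bar Y(u)]\le2/(nS(u))$. The martingale on the right therefore has second moment at most $C/(nS(t))$. Apply Doob's inequality on each interval $\{t:S(t)\ge2^{-j}\}$. This gives
$$\mathbb E\sup_{t\le\max Y_i}S(t)^{6/5}(\widehat G_n-G)^2(t)\le\frac Cn\sum_{j\ge1}2^{-j/5}.$$
Consequently, with a factor $O_{\mathbb P}(1)$ common to all $i$,
$$\delta_i|\widehat\omega-\omega|(Z_i)\le O_{\mathbb P}(1)\min\bigl(1,n^{-1/2}S(Y_i)^{-3/5}\bigr).$$
The variables $S(Y_i)$ are uniform on $[0,1]$. The second claim follows from $\min(1,x)^2\le x^{8/5}$ and $\mathbb ES(Y)^{-24/25}<\infty$. The third follows from Hölder's inequality and $\mathbb ES(Y)^{-4/5}<\infty$. The last follows from the third and from Chebyshev's inequality applied to $n^{-1}\sum_i\delta_i(\omega f_n)(Z_i)$. ■

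**Lemma 4.** *Let $\Theta$, $\boldsymbol\theta^0$ and $\kappa$ be as in Section 4.1, and let $\mathbf H\succeq\kappa\mathbf I$. Let $F$ be convex with an $L$-Lipschitz Hessian, $L\ge1$. Put $\mathbf g=\nabla F(\boldsymbol\theta^0)$ and $e=|\mathbf g|+\|\nabla^2F(\boldsymbol\theta^0)-\mathbf H\|$. There is $C=C(\kappa)$ such that:*

*(i) if $\Pi$ is convex, finite at $\boldsymbol\theta^0$, and $\Pi(\boldsymbol\theta)\ge\Pi(\boldsymbol\theta^0)-\lambda|\boldsymbol\theta-\boldsymbol\theta^0|$ with $\lambda\ge0$, every minimizer of $F+\Pi$ on $\Theta$ is within $CL(e+\lambda)$ of $\boldsymbol\theta^0$;*

*(ii) every minimizer $\boldsymbol\theta$ of $F$ on $\Theta$ satisfies $|\boldsymbol\theta-\boldsymbol\theta^0+\mathbf H^{-1}\mathbf g|\le CL^2e^2$.*

**Proof.** For (ii), take $\Pi=0$ and $\lambda=0$. If $e+\lambda\ge\kappa^2/(16L)$, both bounds follow from $\operatorname{diam}\Theta\le1/\kappa$.

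Otherwise, $\nabla^2F\succeq\kappa\mathbf I/2$ on the ball of radius $\kappa/(4L)$ around $\boldsymbol\theta^0$. On this ball,
$$(F+\Pi)(\boldsymbol\theta^0+\mathbf u)-(F+\Pi)(\boldsymbol\theta^0)\ge\kappa|\mathbf u|^2/4-(e+\lambda)|\mathbf u|.$$
By convexity, every minimizer satisfies $|\mathbf u|\le4(e+\lambda)/\kappa$, which proves (i). A minimizer of $F$ is then interior, so $0=\mathbf g+\mathbf H\mathbf u+O(e|\mathbf u|+L|\mathbf u|^2)$. This proves (ii). ■

### 5.3 Proofs of the theorems

**Proof of Theorem 1.** We work on the event $n_u\ge\pi n/2$, whose probability tends to $1$. Put
$$F_k(\boldsymbol\theta)=Q_k\bigl(\widehat\omega\,\ell(\cdot,\boldsymbol\theta)\bigr),\qquad \mathbf H=\pi^{-1}P\nabla^2\ell(\cdot,\boldsymbol\theta^0),$$
and define $\mathbf g_k$ and $e_k$ as in Lemma 4. By Lemma 3, the Hessians of all the $F_k$ have a common Lipschitz constant $O_{\mathbb P}(L)$.

Apply Proposition 1 to the entries of $\omega\nabla\ell(\cdot,\boldsymbol\theta^0)$ and $\omega\nabla^2\ell(\cdot,\boldsymbol\theta^0)$. Their $C^s$ norms are at most $CL$, and their means under $Q$ form $0$ and $\mathbf H$ respectively. Replacing $\omega$ by $\widehat\omega$ changes a mean under $Q_k$ by at most $L\{Q_k(\widehat\omega-\omega)^2\}^{1/2}$. Every group contains at least $cN$ uncensored observations, so Lemma 3 gives
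$$e_k\le CL(\xi_k^*+\zeta_k^*),\qquad \frac1K\sum_k\zeta_k^{*2}=O_{\mathbb P}(n^{-4/5}).\tag{3}$$
Here $\xi_k^*$ is the sum of the absolute values of a fixed number of sub-Gaussian variables with variance factor $Cv_N$.

Let $\mathbf g=(n/n_u)P_n\nabla\ell(\cdot,\boldsymbol\theta^0)$ be the corresponding gradient for the full sample. Then
$$\frac1K\sum_k\mathbf g_k-\mathbf g=\sum_ia_i\delta_i\widehat\omega(Z_i)\nabla\ell(Z_i,\boldsymbol\theta^0),\qquad a_i=\frac1{KN'}-\frac1{n_u},$$
where $N'\in\{N_u,N_u+1\}$ is determined by the subsample that contains $i$. The $a_i$ depend only on the censoring indicators, and $|a_i|\le C/(nN)$. With $\omega$ in place of $\widehat\omega$, the terms are conditionally independent and centred. The effect of this replacement is bounded by Lemma 3. Hence
$$\frac1K\sum_k\mathbf g_k-\mathbf g=O_{\mathbb P}\bigl(n^{-1/2}N^{-1}\|\nabla\ell(\cdot,\boldsymbol\theta^0)\|_\infty\bigr).\tag{4}$$
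By Lemma 4(ii), (3) and (4),
$$\bar{\boldsymbol\theta}_n-\boldsymbol\theta^0=-\mathbf H^{-1}\mathbf g+O_{\mathbb P}(v_N+n^{-4/5}+n^{-1/2}N^{-1}).$$
For the full sample, Lemmas 3 and 4(ii) give $\widetilde{\boldsymbol\theta}_n-\boldsymbol\theta^0=-\mathbf H^{-1}\mathbf g+O_{\mathbb P}(1/n)$. Subtracting proves the bound. Claims (i) and (ii) follow, because $N^{-1-2s/d}=o(n^{-1/2})$ is equivalent to $K=o(n^\gamma)$, and $N^{-2}=o(n^{-1/2})$ is equivalent to $K=o(n^{3/4})$. ■

**Proof of Theorem 2.** Let $\|f\|_{C^s}\le1/2$ and $Pf=0$. On $\Theta=[-1,1]$, consider the two losses
$$\ell^\pm(z,\theta)=(1\pm f(z))\,\theta^2/2\pm f(z)\theta.$$
They are $s$-regular, with $\theta^0=0$, $L=2$ and $\kappa=1/2$.

Put $m_k=Q_k(\widehat\omega f)/Q_k\widehat\omega$, with $m_k=0$ if group $k$ has no uncensored observation. The two group estimators are $\mp m_k/(1\pm m_k)$, and their sum is $2m_k^2/(1-m_k^2)$. For the full sample, the corresponding ratio is $O_{\mathbb P}(n^{-1/2})$ by Lemma 3. Therefore, for every division,
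$$(\bar\theta_n^+-\widetilde\theta_n^+)+(\bar\theta_n^--\widetilde\theta_n^-)\ge\frac2K\sum_km_k^2-O_{\mathbb P}(1/n).\tag{5}$$
It suffices to find non-random functions $f=f_n$ such that, along a subsequence, $K^{-1}\sum_km_k^2\ge cn^{-1/2}$ with probability bounded away from zero.

*(i)* We use the random-sign argument of Bakhvalov (1959). Fix a cube inside the support of $P$. Cut it into $M$ equal cubes, with $2N\le M\le2^{d+1}N$. Their side $h$ is of order $N^{-1/d}$. Let $\phi_1,\dots,\phi_M$ be rescaled copies of a fixed non-zero, non-negative $C^\infty$ function, supported in the interiors of these cubes. By (A4), $P\phi_l\ge c/N$. For signs $\chi_l=\pm1$, put
$$f=c_0h^s\sum_{l=1}^M\chi_l(\phi_l-P\phi_l),$$
where the constant $c_0$ is so small that $\|f\|_{C^s}\le1/2$.

Let the signs be independent, uniform, and independent of the data and of the division. Take a group with at least one uncensored observation. At least $N$ of the cubes contain no point of this group. For each of them, the coefficient of $\chi_l$ in $m_k$ is $-c_0h^sP\phi_l$. Given the data and the division, $m_k$ is thus a Rademacher sum with variance at least $2cN^{-1-2s/d}$. By the Paley–Zygmund inequality, $m_k^2\ge cN^{-1-2s/d}$ with conditional probability at least $1/12$.

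At least $n_u/N$ groups contain an uncensored observation. So the expected proportion of groups with $m_k^2\ge cN^{-1-2s/d}$ is at least $\pi/12$. The same bound then holds for some fixed choice of signs. For this choice, the proportion is at least $\pi/24$ with probability at least $\pi/24$. If $K$ is not $o(n^\gamma)$, then $N^{-1-2s/d}\ge cn^{-1/2}$ along a subsequence, and (5) gives the result.

*(ii)* Take a subsequence along which $N^{-2}\ge cn^{-1/2}$. For each $N$, the set of $t\in(0,1)$ with $\operatorname{dist}(Nt,\mathbb Z)\ge1/4$ has Lebesgue measure $1/2$. So some $t$ belongs to these sets for infinitely many $n$ of the subsequence.

Take any uncensored law satisfying (A1) and (A2) whose first explanatory variable is Bernoulli($t$), and let $f(z)=(x_1-t)/2$. For those values of $n$, every group satisfies $|m_k|\ge1/(8N)$, whatever the division. Relation (5) gives the result. ■

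**Proof of Theorem 3.** *Step 1: the smoothed loss.* Near $\alpha_j^0$, the function $\alpha\mapsto\mathbb E\rho_{\tau_j}(\varepsilon-\alpha)$ is of class $C^2$. At $\alpha_j^0$, its derivative is zero and its second derivative $c_j$ is positive. Its smoothed version converges to it locally in $C^2$, and so has a stationary point $\alpha_{j,n}\to\alpha_j^0$.

Put $\boldsymbol\theta_n=(\boldsymbol\alpha_n,\boldsymbol\beta^0)$. Let $\mathbf X^{[j]}\in\mathbb R^{J+p}$ consist of the $j$th unit vector of $\mathbb R^J$ followed by $\mathbf X$. Since $\varepsilon$ and $\mathbf X$ are independent,
$$P\nabla\ell_n(\cdot,\boldsymbol\theta_n)=0,\qquad \boldsymbol\Gamma_n=P\nabla^2\ell_n(\cdot,\boldsymbol\theta_n)\to\boldsymbol\Gamma=\sum_{j=1}^Jc_j\,\mathbb E[\mathbf X^{[j]}\mathbf X^{[j]\top}].$$
The matrix $\boldsymbol\Gamma$ is positive definite by (A5).

The functions $\nabla\ell_n(\cdot,\boldsymbol\theta_n)$ are uniformly bounded and converge $P$-almost surely to $\boldsymbol\psi=\nabla\ell(\cdot,\boldsymbol\theta^0)$. By Lemma 3,
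$$P_n\nabla\ell_n(\cdot,\boldsymbol\theta_n)=P_n\boldsymbol\psi+o_{\mathbb P}(n^{-1/2}),\qquad P_n\boldsymbol\psi=O_{\mathbb P}(n^{-1/2}).$$
The losses $\ell_n$ satisfy the conditions of Section 4.1 at $\boldsymbol\theta_n$, with a fixed $\kappa$ and with $L=O(\log^{s+1}n)$. We keep the notation $F_k,\mathbf g_k,e_k$, with $\mathbf H=\boldsymbol\Gamma_n/\pi$. Relations (3) and (4) remain true.

*Step 2: the oracle.* Let $\mathcal S$ consist of the indices of the intercepts and of the coefficients in $\mathcal A$. For a fixed $\mathbf u$ supported on $\mathcal S$, put
$$f_n=n\{\ell(\cdot,\boldsymbol\theta^0+n^{-1/2}\mathbf u)-\ell(\cdot,\boldsymbol\theta^0)\}-n^{1/2}\mathbf u^\top\boldsymbol\psi.$$
Then $Pf_n\to\mathbf u^\top\boldsymbol\Gamma\mathbf u/2$. For expectiles, $f_n$ is uniformly bounded. For quantiles, $|f_n|\le Cn^{1/2}\sum_j\mathbb 1\{|\varepsilon-\alpha_j^0|\le Cn^{-1/2}\}$. In both cases $\|f_n\|_{L^4(P)}=O(n^{3/8})$, and Lemma 3 gives $P_nf_n\to\mathbf u^\top\boldsymbol\Gamma\mathbf u/2$ in probability.

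We use the convexity lemma of Hjort and Pollard (1993). If convex random functions equal $\mathbf u^\top\mathbf V\mathbf u/2+\mathbf u^\top\mathbf W_n+o_{\mathbb P}(1)$ for each $\mathbf u$, with $\mathbf V$ positive definite and $\mathbf W_n=O_{\mathbb P}(1)$, then their minimizers equal $-\mathbf V^{-1}\mathbf W_n+o_{\mathbb P}(1)$. Here this gives
$$(\widehat{\boldsymbol\theta}^{\,or}_n-\boldsymbol\theta^0)_{\mathcal S}=-\boldsymbol\Gamma_{\mathcal S\mathcal S}^{-1}P_n\boldsymbol\psi_{\mathcal S}+o_{\mathbb P}(n^{-1/2}).\tag{6}$$

*Step 3: a bound for every group.* We write $\lesssim$ for an inequality that holds up to a factor $O_{\mathbb P}(\log^Cn)$ common to all the groups. By Lemma 4(i), $|\widetilde{\boldsymbol\theta}^{(k)}-\boldsymbol\theta_n|\lesssim e_k$.

After division by the number of uncensored observations in the group, the penalized criterion is $F_k+\lambda^{(k)}\sum_j|\beta_j|/|\widetilde\beta_j^{(k)}|$, where $c\lambda_n/n\le\lambda^{(k)}\le C\lambda_n/n$. If $|\widetilde\beta_j^{(k)}|\ge|\beta_j^0|/2$ for all $j\in\mathcal A$, Lemma 4(i) applies with $\lambda=C\lambda_n/n$. Otherwise $1\lesssim e_k$, and we use the boundedness of $\Theta$. In both cases,
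$$|\widehat{\boldsymbol\theta}^{(k)}-\boldsymbol\theta_n|\lesssim e_k+\lambda_n/n.\tag{7}$$

*Step 4: the bad groups.* In cases (a) and (b), $v_N\le n^{-1/2-4\eta'}$ for some $\eta'\in(0,1/40)$. In case (c), $\omega=1$ and the entries of $\nabla\ell_n$ and $\nabla^2\ell_n$ are polynomials of degree at most $2$. Then $\xi_k^*=0$, and we take any $\eta'\in(0,1/40)$.

Put $t_n=n^{-1/4-\eta'}$, and call group $k$ *bad* if $e_k>t_n$. By the sub-Gaussian bound, $L\max_k\xi_k^*=o_{\mathbb P}(t_n)$. With probability tending to $1$, relation (3) therefore gives $e_k\le2CL\zeta_k^*$ for every bad group. Hence
$$\frac1K\sum_{k\text{ bad}}e_k\le\frac1{Kt_n}\sum_{k\text{ bad}}e_k^2\lesssim\frac{n^{-4/5}}{t_n}\le n^{-1/2-1/40}.\tag{8}$$
Dividing by $t_n$ shows that the proportion of bad groups tends to zero in probability.

*Step 5: the other groups.* The following statements hold simultaneously for all groups that are not bad, with probability tending to $1$. By (7), $\widehat{\boldsymbol\theta}^{(k)}$ is interior to $\Theta$, its coefficients in $\mathcal A$ are non-zero, and $|\nabla F_k(\widehat{\boldsymbol\theta}^{(k)})|\lesssim t_n$.

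If $\widehat\beta_j^{(k)}\ne0$ for some $j\notin\mathcal A$, the first-order condition gives
$$\lambda^{(k)}=|\widetilde\beta_j^{(k)}|\,|\partial_{\beta_j}F_k(\widehat{\boldsymbol\theta}^{(k)})|\lesssim t_n^2=n^{-1/2-2\eta'}.$$
This contradicts $\lambda^{(k)}\ge cn^{-1/2}/\log n$. So each of these groups selects exactly $\mathcal A$. They form a majority, which proves (i).

For the same groups, expand the first-order conditions for the coordinates in $\mathcal S$. The derivative of the penalty is bounded by $C\lambda_n/n$, and we obtain
$$\bigl|(\widehat{\boldsymbol\theta}^{(k)}-\boldsymbol\theta_n)_{\mathcal S}+\mathbf H_{\mathcal S\mathcal S}^{-1}\mathbf g_{k,\mathcal S}\bigr|\le C\lambda_n/n+r_k,\qquad r_k\lesssim(e_k+\lambda_n/n)^2.$$
For a bad group, the left side is $\lesssim e_k$, by (7). We now average over all the groups. We have $\lambda_n/n=o(n^{-1/2})$. The terms $r_k$ contribute $o_{\mathbb P}(n^{-1/2})$ by (3), and so do the bad groups by (8). Using (4), Step 1 and $n_u/n\to\pi$, we conclude that
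$$\frac1K\sum_{k=1}^K(\widehat{\boldsymbol\theta}^{(k)}-\boldsymbol\theta_n)_{\mathcal S}=-\boldsymbol\Gamma_{\mathcal S\mathcal S}^{-1}P_n\boldsymbol\psi_{\mathcal S}+o_{\mathbb P}(n^{-1/2}).$$
The vectors $\boldsymbol\theta_n$ and $\boldsymbol\theta^0$ have the same component $\boldsymbol\beta^0$. Comparison with (6), together with (i), proves (ii). ■

## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation: *J. Complexity* 31 (2015), 502–516.

Bárány, I. and Doerr, B. (2006). Balanced partitions of vector sequences. *Linear Algebra Appl.* 414, 464–469.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* 3, 1–8.

Chen, X., Liu, W. and Zhang, Y. (2019). Quantile regression under memory constraint. *Ann. Statist.* 47, 3244–3273.

Chen, X. and Xie, M. (2014). A split-and-conquer approach for analysis of extraordinarily large data. *Statist. Sinica* 24, 1655–1684.

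Ciuperca, G. (2025). Right-censored models on massive data. arXiv:2502.00178.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* 91, 893–912.

Dwivedi, R. and Mackey, L. (2024). Kernel thinning. *J. Mach. Learn. Res.* 25. arXiv:2105.05842.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *J. Bus. Econom. Statist.* 39, 338–357.

Fleming, T. R. and Harrington, D. P. (1991). *Counting Processes and Survival Analysis.* Wiley.

Grafström, A. and Tillé, Y. (2013). Doubly balanced spatial sampling with spreading and restitution of auxiliary totals. *Environmetrics* 24, 120–131.

Haber, S. (1969). Stochastic quadrature formulas. *Math. Comp.* 23, 751–764.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Huang, Y., Ma, H., Zhang, B. and Zheng, Q. (2026). Censored quantile regression for streaming data. arXiv:2612.04839.

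Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.* 114, 668–681.

Karmarkar, N. and Karp, R. M. (1982). The differencing method of set partitioning. Technical report, University of California, Berkeley.

Rosenblatt, J. D. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Inf. Inference* 5, 379–404.

Salehkaleybar, S., Sharifnassab, A. and Golestani, S. J. (2021). One-shot federated learning: theoretical limits and algorithms to achieve them. *J. Mach. Learn. Res.* 22. arXiv:1905.04634.

Stute, W. (1996). Distributional convergence under random censorship when covariables are present. *Scand. J. Statist.* 23, 461–471.

Turner, P., Meka, R. and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. *Conference on Learning Theory.* arXiv:1910.13972.

Vakayil, A. and Joseph, V. R. (2022). Data twinning. *Stat. Anal. Data Min.* 15. arXiv:2110.02927.

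Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. *Ann. Statist.* 47, 1634–1662.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.* 14, 3321–3363.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101, 1418–1429.
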